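# Differentially Private $\ell_p$ Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a correlation clustering is judged by its total number of disagreements, the exponential mechanism loses $O(\log n/\epsilon)$ per vertex and needs no multiplicative error. We ask what privacy costs when the disagreements at the vertices are instead aggregated by their $p$-mean, for a fixed $1<p<\infty$. On complete graphs, we show that the optimal additive error at approximation ratio $1+\gamma$ is
$$\epsilon^{-1}\min\{1/\gamma,\ (\epsilon n)^{1/(p+1)}\}^{p-1}$$
up to one factor of $\log n$, for every $\gamma\in[0,1]$. The error is therefore polynomial at ratio one and logarithmic at every constant ratio above one. We also release, in polynomial time, a synthetic graph that preserves the disagreement vector of every clustering. It makes any non-private approximation algorithm private, with nearly the same ratio and polylogarithmic additive error.

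## 1 Introduction

In correlation clustering (Bansal et al., 2004), every pair of $n$ objects is labeled as similar or dissimilar, and we look for a partition that contradicts few labels. The labels often come from personal data, which led Bun, Eliáš and Kulkarni (2021) to study the problem under edge-level differential privacy. They noted that the exponential mechanism comes within $O(n\log n/\epsilon)$ of the minimum number of disagreements. They also proved a linear lower bound for paths, and obtained additive error $\tilde O(n^{1.75})$ in polynomial time by releasing a synthetic graph.

This objective is now well understood. Liu (2022) reduced the efficient bound to $\tilde O(n^{1.5})$. On complete graphs, Cohen-Addad et al. (2022) reached $\tilde O(n)$ with a large constant ratio, and Eliáš et al. (2026) reached it with nearly the ratio of any non-private algorithm. Error $\Omega(n\log n/\epsilon)$ is necessary (arXiv:2612.44335). So privacy costs a logarithmic number of disagreements per vertex, and multiplicative error is needed only for computational reasons.

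A small total does not prevent the errors from falling on a few objects. In entity resolution, for example, one badly misplaced organization may matter more than many isolated mistakes. The standard remedy, due to Puleo and Milenkovic (2016), is to minimize an $\ell_p$ norm. Let $y_v$ be the number of disagreements at vertex $v$. We study
$$\operatorname{cost}(\mathcal C,G)=\Big(\frac1n\sum_v y_v^p\Big)^{1/p},$$
and write $\mathrm{OPT}$ for its minimum. With this normalization, all errors are measured per vertex. An algorithm has ratio $\alpha$ and additive error $\beta$ if its expected cost is at most $\alpha\,\mathrm{OPT}+\beta$ on every input.

Is multiplicative error still dispensable when $1<p<\infty$? We know of no earlier work on privacy for these objectives. Applied directly, the exponential mechanism gives additive error $O(n^{1-1/p}\log n/\epsilon)$, and the efficient algorithms above come with guarantees only for $\sum_v y_v$.

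### 1.1 Our results and techniques

Throughout, $p\in(1,\infty)$ is fixed and hidden constants may depend on it. Graphs are complete and unweighted. We assume that $\epsilon\le1$ and that $\epsilon n$ exceeds a suitable constant. For $\gamma\in[0,1]$, let
$$\rho(\gamma)=\min\{1/\gamma,\ (\epsilon n)^{1/(p+1)}\}.$$
We begin with a lower bound, which holds regardless of running time.

**Theorem 1.** *Let $\delta\le n^{-2}$. Every $(\epsilon,\delta)$-DP algorithm with ratio $1+\gamma$ has additive error $\Omega\big((\rho(\gamma)^{p-1}+\log(\epsilon n))/\epsilon\big)$.*

In the hard instances, most vertices are indifferent between many clusterings. A few vertices of very high cost gain a lot when these ties are broken in their favor, but doing so would reveal their edges.

Our main result is that this trade-off can be attained.

**Theorem 2.** *There is an $\epsilon$-DP algorithm which, for all $\gamma\in[0,1]$ simultaneously, has ratio $1+\gamma$ and additive error $O(\rho(\gamma)^{p-1}\log n/\epsilon)$.*

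For constant $\epsilon$, the optimal purely additive error is thus $\tilde\Theta(n^{(p-1)/(p+1)})$. For $p=2$ this is $\tilde\Theta(n^{1/3})$, while the direct bound for the exponential mechanism is $\tilde O(n^{1/2})$. For constant $\gamma>0$ and $\epsilon\ge n^{-1/2}$, the optimal error is $\Theta(\log n/\epsilon)$.

The obstacle is that a single vertex of high cost makes $\sum_v y_v^p$ very sensitive. We first find a rough clustering, and then select the output from its vicinity at finer and finer resolutions. Coarse decisions are sensitive, but there are few of them. Fine decisions are numerous, but they barely matter to vertices of high cost, so we can make them using a truncated objective. The argument is a form of chaining, and is related in spirit to iterative localization in private convex optimization (Feldman et al., 2020).

That algorithm takes exponential time. For constant $\gamma$, the synthetic graph approach can be extended to give an efficient one.

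**Theorem 3.** *Let $\alpha\ge1$ and $\gamma>0$ be constants, and let $0<\delta<1/10$. Any polynomial-time $\alpha$-approximation algorithm yields a polynomial-time $(\epsilon,\delta)$-DP algorithm with ratio $\alpha+\gamma$ and additive error $O(\epsilon^{-1}\log^7(n/\delta)+\epsilon^{-2}\log^4n)$. In particular, ratio $5+\gamma$ is achievable.*

The restriction to complete graphs is necessary. A star with uniformly random signs has a perfect clustering, yet an $\epsilon$-DP algorithm violates each of its edges with probability at least $1/(1+e^\epsilon)$. This forces error $\Omega(n^{1-1/p})$ at every ratio.

We leave two questions open: closing the logarithmic gap between Theorems 1 and 2 for small $\gamma$, and obtaining Theorem 3 with pure privacy and error $O(\log n/\epsilon)$.

## 2 Preliminaries

We write $L=\epsilon^{-1}\ln n$ and $\|x\|=(\frac1n\sum_v|x_v|^p)^{1/p}$. "With high probability" means with probability $1-O(n^{-2})$. Costs never exceed $n$, so such failure events add only $O(1/n)$ to an expected cost.

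### 2.1 Correlation clustering

**Definition 4.** Let $G$ be a complete graph on $V$ with signs $\sigma_{uv}\in\{-1,+1\}$. Let $N[v]$ consist of $v$ and its positive neighbors. For a clustering $\mathcal C$, let $\mathcal C(v)$ be the cluster of $v$. The *disagreement vector* has entries $y_v(\mathcal C,G)=|N[v]\triangle\mathcal C(v)|$. We set $\operatorname{cost}(\mathcal C,G)=\|y(\mathcal C,G)\|$ and $\operatorname{dis}(\mathcal C,G)=\frac12\sum_vy_v(\mathcal C,G)$.

We omit $G$ when it is clear. For two clusterings, let $d_v(\mathcal C,\mathcal C')=|\mathcal C(v)\triangle\mathcal C'(v)|$. The triangle inequality gives
$$|y_v(\mathcal C)-y_v(\mathcal C')|\le d_v(\mathcal C,\mathcal C')\le y_v(\mathcal C)+y_v(\mathcal C').\tag{1}$$

Without privacy, the ratio 48 of Puleo and Milenkovic (2016) was improved to 7 by Charikar et al. (2017), and then to 5.

**Proposition 5** (Kalhan et al., 2019). *For every $p\ge1$, the $\ell_p$ objective on complete graphs has a polynomial-time $5$-approximation.*

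### 2.2 Differential privacy

**Definition 6** (Dwork et al., 2006). Two graphs are *neighboring* if they differ in one sign. An algorithm is $(\epsilon,\delta)$-DP if $\Pr[\mathrm{ALG}(G)\in S]\le e^\epsilon\Pr[\mathrm{ALG}(G')\in S]+\delta$ for all neighboring $G,G'$ and all events $S$. It is $\epsilon$-DP if $\delta=0$.

**Proposition 7** (see Dwork and Roth, 2014). *Privacy parameters add under adaptive composition and are preserved by post-processing. Adding $\operatorname{Lap}(\Delta/\epsilon)$ noise to each coordinate of a query of $\ell_1$-sensitivity $\Delta$ is $\epsilon$-DP. If $G$ and $G'$ differ in at most $k$ signs, an $(\epsilon,\delta)$-DP algorithm satisfies*
$$\Pr[\mathrm{ALG}(G)\in S]\le e^{k\epsilon}\big(\Pr[\mathrm{ALG}(G')\in S]+k\delta\big).$$

**Proposition 8** (Exponential mechanism; McSherry and Talwar, 2007). *Let $\ell$ be a loss of sensitivity $\Delta$ on a finite public set $\Omega$. Sampling $\omega$ with probability proportional to $\exp(-\epsilon\ell(\omega)/(2\Delta))$ is $\epsilon$-DP, and $\mathbb E\,\ell(\omega)-\min\ell\le(2\Delta/\epsilon)\ln|\Omega|$.*

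The last bound holds because the entropy of $\omega$ is at least $\frac{\epsilon}{2\Delta}(\mathbb E\,\ell-\min\ell)$ and at most $\ln|\Omega|$.

## 3 Lower bound for complete graphs

**Lower bound construction.** Let $k=\lfloor1/\epsilon\rfloor$, let $r$ be an integer exceeding a large constant $r_0(p)$, and let $s=\lceil kr^p\rceil$. Assume $3rs\le n$.

A *block* is a copy of $K_{s,s}$ with positive edges, and a *team* is a set of $k$ vertices called *hubs*. A *unit* consists of $r$ blocks and $r$ teams. We take $\lfloor n/(3rs)\rfloor$ disjoint units, so there are $B=\Theta(n/s)$ blocks in total.

For each team and each block vertex of the same unit, we toss an independent coin. With probability $1/4$ the $k$ edges between them are all positive, and otherwise they are all negative. All remaining edges, including those at leftover vertices, are negative.

Let $m_v$ be the expected positive degree of $v$. It equals $rs/2$ for a hub, lies in $[s,2s]$ for a block vertex, and is $0$ otherwise. Put
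$$S=\sum_vm_v^p=\Theta(ns^p),\qquad T=Bks^pr^{p-1}.$$
The *gain* of $v$ in a clustering is $\sum_{w\in\mathcal C(v)\setminus\{v\}}\sigma_{vw}$. Note that $y_v$ is the positive degree of $v$ minus its gain.

**Lemma 9.** *For $\delta\le n^{-2}$, the output of any $(\epsilon,\delta)$-DP algorithm on this random graph satisfies $\mathbb E\sum_vm_v^{p-1}y_v\ge S-O(Tr^{1-p})$.*

*Proof.* Consider a pair whose sign is random. Let $P_+$ and $P_-$ be the probabilities that it is clustered together, given that its sign is positive or negative. Its coin controls $k\le1/\epsilon$ signs, so $P_+\le e(P_-+k\delta)$. The expected contribution of the pair to the gain of an endpoint is therefore
$$\tfrac14P_+-\tfrac34P_-\le k\delta\le1/n.$$
All other edges at a hub are negative, so a hub has expected gain at most 1.

Suppose a cluster has $a$ vertices from left sides of blocks and $b$ from right sides. The edges among them contribute at most $2ab-a(a-1)-b(b-1)\le a+b$ to the sum of their gains. Hence the average block vertex has expected gain at most 2. Altogether,
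$$S-\mathbb E\sum_vm_v^{p-1}y_v\le Bk(rs/2)^{p-1}+4Bs(2s)^{p-1}=O(T/s+Tr^{1-p}).$$
The claim follows since $s\ge r^{p-1}$. ∎

**Lemma 10.** $\mathbb E[n\cdot\mathrm{OPT}^p]\le S-\Omega(T)$.

*Proof.* Match the teams of each unit with its blocks. For a team, count its positive neighbors on each side of its block, and let $x$ be the smaller count. Form a cluster from the team and $x$ positive neighbors on each side. All other vertices become singletons. Block vertices have nonnegative gain, and the hubs of the team have gain $2x-k+1$.

For some $c=c(p)$, we have $u^p\le1+p(u-1)+c(u-1)^2$ on $[0,12]$. Thus a random variable $X\in[0,12\mu]$ with mean $\mu$ satisfies
$$\mathbb EX^p\le\mu^p+c\mu^{p-2}\operatorname{Var}X.\tag{2}$$

The degree of a block vertex is at most $2s$ and has variance at most $k^2r$. By (2), the block vertices exceed their share of $S$ by at most $O(Bs^{p-1}k^2r)=O(Tr^{2-2p})$ in expectation.

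Now let $X$ be the number of disagreements at a hub. Since $s/4-\sqrt s\le\mathbb Ex\le s/4$, the expected gain of the hub lies in $[s/4,s/2]$. So $rs/4\le\mu\le rs/2-s/4$, and $X\le3rs\le12\mu$. The variable $X$ depends on $2rs$ coins, each of which changes it by at most 1. The Efron–Stein inequality gives $\operatorname{Var}X\le2rs$, and (2) yields
$$\mathbb EX^p\le(rs/2)^p-\tfrac s4(rs/2)^{p-1}+O((rs)^{p-1}).$$
The $Bk$ hubs therefore save $\Omega(T)$ in total. For large $r_0$, this dominates the excess of the block vertices. ∎

The logarithmic term is known for fixed $\epsilon$ (arXiv:2612.44335). We include a short proof covering our whole range of $\epsilon$.

**Lemma 11.** *For $\delta\le n^{-2}$, every $(\epsilon,\delta)$-DP algorithm has expected cost $\Omega(\log(\epsilon n)/\epsilon)$ on some graph with $\mathrm{OPT}=0$.*

*Proof.* Let $h=\lfloor\ln(\epsilon n)/(8\epsilon)\rfloor$ and $q=\lfloor n/h\rfloor$, so that $e^{4h\epsilon}\le\sqrt{\epsilon n}\le q-1$. Split $qh$ fixed vertices uniformly at random into $q$ positive cliques of size $h$, and make all other edges negative.

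For two of these vertices $u,v$, define $P_\pm$ as in Lemma 9. Swapping $v$ with a random clique-mate of $u$ turns the distribution conditioned on $\sigma_{uv}=-1$ into the one conditioned on $\sigma_{uv}=+1$. The swap changes at most $4h$ signs, so $P_+\le(q-1)(P_-+4h\delta)$. After averaging $P_\pm$ over $v$, we get
$$\mathbb Ey_u\ge(h-1)(1-P_+)+(q-1)hP_-\ge h-1-4h/n.$$
This holds for at least half of the vertices, and the cost is at least the mean of $y$. ∎

*Proof of Theorem 1.* Hölder's inequality gives $n^{1/p}\operatorname{cost}\ge S^{1/p-1}\sum_vm_v^{p-1}y_v$. Lemma 10 and the concavity of $x^{1/p}$ give $n^{1/p}\,\mathbb E\,\mathrm{OPT}\le S^{1/p-1}(S-\Omega(T))$. Together with Lemma 9, these imply
$$\mathbb E[\operatorname{cost}-\mathrm{OPT}]=\Omega(n^{-1/p}S^{1/p-1}T)=\Omega(kr^{p-1}).$$
Moreover, $\mathbb E\,\mathrm{OPT}=O(s)=O(kr^p)$. The additive error is therefore at least $\Omega(kr^{p-1})-O(\gamma kr^p)$.

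Take $r=\lfloor c'\rho(\gamma)\rfloor$ for a small constant $c'$. If $r>r_0$, then $3rs\le n$ holds and the bound is $\Omega(\rho(\gamma)^{p-1}/\epsilon)$. Otherwise $\rho(\gamma)=O(1)$. In both cases, Lemma 11 completes the proof. ∎

## 4 Synthetic graph release for $\ell_p$ objectives

As in the treatment of the total cost by Eliáš et al. (2026), we compute a rough clustering and release the edges that disagree with it. Here the error must also respect the very different costs of different vertices, so we release these edges separately at each scale.

### 4.1 A rough clustering in polynomial time

We compare neighborhoods through noisy random projections (Kenthapadi et al., 2013). Davies et al. (2024) and Cao et al. (2025) used neighborhood similarity for per-vertex objectives, the latter also with projections. The notion of a clean vertex below is adapted from Bansal et al. (2004).

**Proposition 12** (Achlioptas, 2003). *Fix a constant $\eta>0$ and $n^2$ vectors in $\mathbb R^n$. For a suitable $m=O(\log n)$, a random matrix $\Pi\in\{\pm m^{-1/2}\}^{m\times n}$ preserves all their squared lengths within a factor $1\pm\eta$ with high probability.*

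Let $D_u=|N[u]|$ and $D_{uv}=|N[u]\triangle N[v]|$. We release each vector $\Pi\mathbf 1_{N[v]}$ with $\operatorname{Lap}(2\sqrt m/\epsilon)$ noise in each coordinate, which is $\epsilon$-DP. With high probability, every noise vector has squared length $O(\epsilon^{-2}\log^4n)$. Squared lengths and squared distances of the released vectors then give estimates $\hat D_u$ and $\hat D_{uv}$, each satisfying
$$|\hat D-D|\le10^{-3}(D+\lambda),\qquad\text{where }\lambda=\Theta(\epsilon^{-2}\log^4n).\tag{3}$$

> **Algorithm 1: Rough clustering**
> 1. Compute the estimates above. Let $B(u)=\{w:\hat D_{uw}\le\hat D_u/10\}$ and $B'(u)=\{w:\hat D_{uw}\le\hat D_u/50\}$.
> 2. Call $u$ a *pivot* if $\hat D_u\ge\lambda$, $|B'(u)|\ge\hat D_u/2$ and $|B(u)|\le2\hat D_u$.
> 3. Choose a maximal family of pivots whose sets $B(u)$ are disjoint.
> 4. Output these sets as clusters, and all other vertices as singletons.

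**Lemma 13.** *Algorithm 1 is $\epsilon$-DP and runs in polynomial time. With high probability, its output $\mathcal Q$ has cost $O(\mathrm{OPT}+\lambda)$.*

*Proof.* Only the cost needs an argument. If $\hat D_u\ge\lambda$, then (3) gives $D_u\ge\lambda/2$, $|\hat D_u-D_u|\le0.003D_u$, and
$$D_{uw}\le0.09D_u\ \Rightarrow\ w\in B(u)\ \Rightarrow\ D_{uw}\le0.11D_u,$$
$$D_{uw}\le0.01D_u\ \Rightarrow\ w\in B'(u)\ \Rightarrow\ D_{uw}\le0.03D_u.$$
In particular, $y_v(\mathcal Q)\le D_v+|\mathcal Q(v)|\le4D_v$ for all $v$.

Let $\mathcal C$ be optimal and let $a_v=y_v(\mathcal C)+\lambda$. Call $v$ *clean* if $a_v\le|\mathcal C(v)|/500$. An unclean vertex has $D_v\le501a_v$, and hence $y_v(\mathcal Q)=O(a_v)$.

For $C\in\mathcal C$ of size $s$, let $W_C=\{w:|N[w]\triangle C|\le s/2\}$. These sets are disjoint by the triangle inequality, so the clean vertices of $W_C$ are exactly those of $C$. Let $U_C$ be the set of unclean vertices in $C\cup W_C$. Each $w\in U_C$ has $a_w=\Omega(s)$, and each vertex lies in at most two of the sets $U_C$. We claim that every clean $v\in C$ satisfies
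$$y_v(\mathcal Q)\le a_v+O(\min\{s,|U_C|\}).\tag{4}$$

If $|U_C|\ge s/10$, this follows from $y_v(\mathcal Q)\le4D_v$, so assume $|U_C|<s/10$. Any two clean vertices $w,w'\in C$ have $D_{ww'}\le0.004s$. Hence $|B'(v)|\ge0.9s$. Also $B(v)\subseteq W_C$, so $|B(v)|\le1.1s$. Thus $v$ is a pivot, and $B(v)$ meets a chosen set $B(u)$.

It follows that $D_{uv}\le0.11(D_u+D_v)$. This gives $0.8s\le D_u\le1.25s$ and $D_{uv}\le0.25s$, and so $B(u)\subseteq W_C$. Since $|B'(u)|>|U_C|$, the set $B'(u)$ contains a clean vertex of $C$. Every clean $w\in C$ then has $D_{uw}\le0.03D_u+0.004s$ and belongs to $B(u)$. Therefore $v\in B(u)$ and $B(u)\triangle C\subseteq U_C$, which proves (4).

Finally, $s\min\{s,|U_C|\}^p\le|U_C|s^p=O(\sum_{w\in U_C}a_w^p)$. Summing over all clusters gives $\|y(\mathcal Q)\|=O(\|a\|)$. ∎

### 4.2 Releasing the disagreements

For a matrix $A$, let $A(S,T)=\sum_{u\in S,v\in T}A_{uv}$ and $\|A\|_\square=\max_{S,T}|A(S,T)|$. We write $A[U]$ for the principal submatrix on $U$.

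**Proposition 14** (Eliáš et al., 2026, Theorem 1). *Let $0<\eta\le1/4$, $0<\epsilon\le1$ and $0<\delta,\nu<1/10$. There is a polynomial-time mechanism, $(\epsilon,\delta)$-DP with respect to adding or removing an edge, with the following guarantee. Given a graph on $n\ge2$ vertices, it outputs a weighted graph which, with probability $1-\nu$, approximates every cut value $w$ within*
$$\eta w+O\Big(\frac n{\eta\epsilon}\log^7\frac n{\delta\nu\eta\epsilon}\Big).$$

**Proposition 15** (Alon and Naor, 2006). *There is a norm computable by semidefinite programming with $\|A\|_\square\le\|A\|_{\rm SDP}\le8\|A\|_\square$.*

Cuts control the cut norm. Suppose $A$ is symmetric with zero diagonal and $|A(S,V\setminus S)|\le z$ for all $S$. The cuts of $S$, $T$ and $S\cup T$ give $|A(S,T)|\le3z/2$ for disjoint $S,T$. Splitting $S$ at random then gives $|A(S,S)|\le6z$. Hence $\|A\|_\square\le9z$.

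The mechanism uses a large power of two $M$ and a small $\zeta>0$, both constants to be chosen later. Let $\Lambda=K\epsilon^{-1}\log^7(n/\delta)$, where $K$ is large in terms of $M$ and $\zeta$. The last two steps follow the fitting and rounding method of Gupta et al. (2012) and Bun et al. (2021).

> **Algorithm 2: Synthetic graph release**
> 1. Compute $\mathcal Q$ by Algorithm 1 with parameter $\epsilon/4$. Let $R$ be the adjacency matrix of the edges disagreeing with $\mathcal Q$.
> 2. Release $R(v,V)+\operatorname{Lap}(8/\epsilon)$ for each $v$. Obtain $b_v$ by clipping this value to $[0,n]$, adding $\Lambda$, and rounding up to a power of two.
> 3. For each value $x$ taken by $b$, let $U_x=\{w:b_w<x/M\}$ and $V_x=\{w:x/M\le b_w\le Mx\}$.
> 4. Release $R(v,Q\cap U_{b_v})+\operatorname{Lap}(8/\epsilon)$ for each $v$ and each $Q\in\mathcal Q$.
> 5. Release each $R[V_x]$ by Proposition 14, with $\eta=\zeta/(1000M)$, $\nu=n^{-3}$, and privacy parameters $(\epsilon/4,\delta)/(2\log_2M+1)$.
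> 6. Find a symmetric $R'\in[0,1]^{V\times V}$ with zero diagonal that matches the releases of steps 2 and 4 within $\zeta b_v/4$, and those of step 5 within $\zeta x|V_x|/4$ in $\|\cdot\|_{\rm SDP}$. If none is found, let $R'=0$.
> 7. Round the pairs of $R'$ independently to a $0/1$ matrix $\hat R$. Output the complete signed graph $H$ whose disagreements with $\mathcal Q$ are given by $\hat R$.

**Lemma 16.** *Algorithm 2 is $(\epsilon,\delta)$-DP and runs in polynomial time. With high probability, $R(v,V)\le b_v\le2R(v,V)+4\Lambda$ for all $v$, and $A=R-\hat R$ satisfies*
$$|A(v,V)|\le\zeta b_v,\qquad|A(v,Q\cap U_{b_v})|\le\zeta b_v,\qquad\|A[V_x]\|_\square\le\zeta x|V_x|\tag{5}$$
*for all $v$, $Q$ and $x$.*

*Proof.* Given $\mathcal Q$, flipping a sign changes one edge of $R$. The queries in steps 2 and 4 have sensitivity at most 2, and a vertex lies in at most $2\log_2M+1$ of the sets $V_x$. Privacy follows by composition. Step 6 is a convex program, and $R$ will satisfy its accuracy constraints with room to spare, so it can be solved in polynomial time.

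With high probability, all Laplace noises are $O(L)$ in absolute value, which is much less than $\zeta\Lambda$. A cut of $R[V_x]$ has at most $Mx|V_x|$ edges, and $x\ge\Lambda$. So step 5 has error at most $\zeta x|V_x|/500$ on each cut, and at most 72 times as much in $\|\cdot\|_{\rm SDP}$. Hence $R$ is feasible in step 6, and $R-R'$ satisfies (5) with $\zeta/2$ in place of $\zeta$.

Row $v$ of $R'$ sums to at most $2b_v$. By Bernstein's inequality, rounding changes the first two quantities in (5) by $O(\sqrt{b_v\log n})$. With a union bound over the $4^{|V_x|}$ pairs of sets, it changes the third by $O(|V_x|\sqrt{Mx\log n})$. Since $b_v,x\ge\Lambda$, these changes fit in the remaining half of each bound. ∎

**Theorem 17.** *For every constant $\gamma>0$, one can choose $M$ and $\zeta$ so that, with high probability, all clusterings $\mathcal C$ satisfy*
$$\|y(\mathcal C,G)-y(\mathcal C,H)\|\le\gamma\operatorname{cost}(\mathcal C,G)+O(\lambda+\Lambda).$$

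*Proof.* Assume the conclusions of Lemmas 13 and 16. Let $T_v=\mathcal C(v)\triangle\mathcal Q(v)$ and $d_v=|T_v|$. Then $y_v(\mathcal C,G)=d_v+R(v,V)-2R(v,T_v)$, and likewise for $H$ and $\hat R$. Therefore
$$y_v(\mathcal C,G)-y_v(\mathcal C,H)=A(v,V)-2A(v,T_v).\tag{6}$$
By Lemma 16, $\sum_w|A_{vw}|\le3b_v$. So $\sum_v|A(v,T_v)|^p\le3^{p-1}\Phi$, where
$$\Phi=\sum_vb_v^{p-1}|A(v,T_v)|.$$
Let $\xi>0$ be a small constant. To bound $\Phi$, we split the vertices $w\in T_v$ into four types, relative to $x=b_v$.

*Type 1: $b_w>Mx$.* Summing over $v$ first, these vertices contribute at most $3M^{1-p}\sum_wb_w^p$.

*Type 2: $w\in V_x$.* We use a random sign argument, as in Liu (2022). Let $\mathcal P$ be a partition of $V_x$ and let $z\in\{0,\pm1\}^{V_x}$. Give the parts independent random signs $\chi$. Then
$$\sum_{v\in V_x}z_vA(v,\mathcal P(v))=\mathbb E\sum_{v,w\in V_x}z_v\chi_{\mathcal P(v)}\chi_{\mathcal P(w)}A_{vw}\le4\|A[V_x]\|_\square.$$
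We have $\mathbf 1_{T_v}=\mathbf 1_{\mathcal C(v)}+\mathbf 1_{\mathcal Q(v)}-2\cdot\mathbf 1_{\mathcal C(v)\cap\mathcal Q(v)}$. Applying the bound to these three partitions gives $\sum_{v:b_v=x}|A(v,T_v\cap V_x)|\le16\zeta x|V_x|$. The total contribution is at most $16\zeta\sum_xx^p|V_x|\le32\zeta M^p\sum_wb_w^p$.

*Type 3: $w\in U_x$ and $d_w>\xi x$.* Let $f_v$ be the sum of $|A_{vw}|$ over all such $w$, whether or not they lie in $T_v$. These pairs satisfy $Mb_w<b_v<d_w/\xi$. Summing over $v$ first gives
$$\sum_vb_v^{p-1}f_v\le3\xi^{-p}M^{-1}\sum_wd_w^p.$$

*Type 4: $w\in I$, where $I=\{w\in U_x:d_w\le\xi x\}$.* Suppose a cluster of $\mathcal C$ or $\mathcal Q$ has more than $2\xi x$ vertices. Then all its members in $I$ lie in one cluster of the other clustering, namely the one containing most of it. Consequently, if $w\in I$ and one of $\mathcal C(w),\mathcal Q(w)$ has more than $3\xi x$ vertices, then $\mathcal C(w)\cap I=\mathcal Q(w)\cap I$.

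Let $P$ be either $\mathcal C(v)\setminus\mathcal Q(v)$ or $\mathcal Q(v)\setminus\mathcal C(v)$. If $|P\cap I|\le3\xi x$, then $|A(v,P\cap I)|\le3\xi x$. Otherwise, the previous paragraph shows that $P\cap I=\mathcal Q(w)\cap I$ for any $w\in P\cap I$. This set differs from $\mathcal Q(w)\cap U_x$ only in vertices of type 3, so $|A(v,P\cap I)|\le\zeta x+f_v$ by (5).

Adding the four types, we obtain
$$\Phi=O\big(\xi+M^{1-p}+\xi^{-p}M^{-1}+\zeta M^p\big)\sum_v(b_v^p+d_v^p).$$
Choose $\xi$, then $M$, then $\zeta$. By (5) and (6), this makes $\|y(\mathcal C,G)-y(\mathcal C,H)\|$ an arbitrarily small constant multiple of $\|b\|+\|d\|$. By (1) and Lemmas 13 and 16, $\|b\|+\|d\|=O(\operatorname{cost}(\mathcal C,G)+\lambda+\Lambda)$. ∎

## 5 Differentially private algorithms for $\ell_p$ objectives

### 5.1 Polynomial time

*Proof of Theorem 3.* Release $H$ by Theorem 17 with a small constant $\gamma'$, and let $\beta=O(\lambda+\Lambda)$ be its additive term. Output an $\alpha$-approximate clustering $\mathcal C$ of $H$. This is private by post-processing. If $\mathcal C^*$ is optimal for $G$, then with high probability
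$$(1-\gamma')\operatorname{cost}(\mathcal C,G)-\beta\le\operatorname{cost}(\mathcal C,H)\le\alpha\operatorname{cost}(\mathcal C^*,H)\le\alpha(1+\gamma')\mathrm{OPT}+\alpha\beta.$$
Rearranging proves the theorem, and Proposition 5 provides $\alpha=5$. ∎

### 5.2 A rough clustering with logarithmic error

The proof of Theorem 2 does not use Section 4. It needs a rough clustering with error $O(L)$, which the exponential mechanism for the *total* number of disagreements turns out to provide.

Sample a labeling $V\to\{1,\dots,n+1\}$ with probability proportional to $\exp(-\epsilon\operatorname{dis}/6)$, and let $\mathcal Q$ be the clustering it induces. This is $\epsilon/3$-DP, and some label is always unused. Let $\tau=42L$. Call the labeling *stable* if, for every $r$, relabeling $r$ vertices cannot reduce $\operatorname{dis}$ by more than $\tau r$.

**Lemma 18.** *The sampled labeling is stable with high probability.*

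*Proof.* An edit of size $r$ lists $r$ vertices with their old and new labels, so there are at most $n^{5r}$ such edits. Each edit is injective on the labelings to which it applies. Hence the labelings that it improves by more than $\tau r$ have total probability at most $e^{-\epsilon\tau r/6}=n^{-7r}$. Sum over all edits and all $r\ge1$. ∎

**Lemma 19.** *If $\mathcal Q$ comes from a stable labeling, then every clustering $\mathcal C$ satisfies $\|d(\mathcal C,\mathcal Q)\|\le\kappa_0(\operatorname{cost}(\mathcal C)+\tau)$, where $\kappa_0=8\cdot12^{p-1}+4$.*

*Proof.* Write $d_v=d_v(\mathcal C,\mathcal Q)$, $y_v=y_v(\mathcal C)$ and $a_v=y_v+\tau$. For $C\in\mathcal C$, let $X_C=C\triangle Q$ if some $Q\in\mathcal Q$ has $|C\triangle Q|<|C|/2$, and let $X_C=C$ otherwise.

Every $w\in X_C$ has $d_w\ge|C|/2$. In the second case this holds by definition. In the first case, $C\cap Q$ is contained in one of $\mathcal C(w),\mathcal Q(w)$ and is disjoint from the other. Moreover, $w$ lies in at most two sets $X_C$, since $C$ must either be $\mathcal C(w)$ or contain a strict majority of $\mathcal Q(w)$.

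By relabeling $X_C$, we can make $C$ a cluster without affecting the pairs outside $C$. Each $v\in C$ belongs to $d_v$ pairs that this edit joins or separates, so at least $\frac12\sum_{v\in C}d_v$ pairs change. Every changed pair has an endpoint in $X_C$ and is afterwards treated as in $\mathcal C$. So at most $\sum_{w\in X_C}y_w$ of them become disagreements, and the rest stop being disagreements. Stability gives
$$\tfrac12\sum_{v\in C}d_v-2\sum_{w\in X_C}y_w\le\tau|X_C|,$$
and hence $\sum_{v\in C}d_v\le4\sum_{w\in X_C}a_w$. Multiplying by $|C|^{p-1}$ and summing over $C$, we get
$$\sum_vd_v|\mathcal C(v)|^{p-1}\le8\cdot2^{p-1}\sum_wa_wd_w^{p-1}.\tag{7}$$

Stability against making $v$ a singleton gives $|\mathcal Q(v)|\le2|N[v]|+\tau\le2|\mathcal C(v)|+2a_v$. Thus $d_v\le3|\mathcal C(v)|+2a_v\le\max\{6|\mathcal C(v)|,4a_v\}$, and so
$$d_v^p\le6^{p-1}d_v|\mathcal C(v)|^{p-1}+4a_vd_v^{p-1}.$$
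Summing over $v$ and applying (7) and Hölder's inequality yields $\|d\|^p\le\kappa_0\|a\|\,\|d\|^{p-1}$. ∎

### 5.3 Matching the lower bound

Let $\kappa=43\kappa_0$. Given $\mathcal Q$ and an estimate $t$ of the optimum, we search in the set
$$\mathcal S=\{\mathcal C:\|d(\mathcal C,\mathcal Q)\|\le\kappa t\},$$
which depends on the graph only through $\mathcal Q$ and $t$.

**Signatures.** Fix an order on $V$. For $\mathcal C\in\mathcal S$ and $j\ge1$, let $Z=\{v:d_v(\mathcal C,\mathcal Q)>2^jt\}$. For $v\in Z$, let $\pi(v)$ be the first vertex of $\mathcal C(v)\setminus Z$, or the first vertex of $\mathcal C(v)$ if $\mathcal C(v)\subseteq Z$. The *$j$-signature* of $\mathcal C$ is $\{(v,\pi(v)):v\in Z\}$. The *$0$-signature* is $\mathcal C$ itself.

**Lemma 20.** *For each $j\ge0$, the logarithm of the number of $j$-signatures is at most $3\kappa^p2^{-jp}n\ln n$. If $\mathcal C$ and $\mathcal C'$ have the same $j$-signature, then $d_v(\mathcal C,\mathcal C')\le2^{j+1}t$ for every $v$.*

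*Proof.* Both claims are clear for $j=0$. For $j\ge1$, Markov's inequality gives $|Z|\le z$, where $z=\kappa^p2^{-jp}n$. So there are at most $(n^2+1)^{\lfloor z\rfloor}$ signatures.

Equal signatures have the same $Z$ and $\pi$. If $v\notin Z$, both clusters of $v$ are within $2^jt$ of $\mathcal Q(v)$. If $v\in Z$ and $\pi(v)\notin Z$, both are within $2^jt$ of $\mathcal Q(\pi(v))$. Otherwise, both equal $\{u\in Z:\pi(u)=\pi(v)\}$. ∎

> **Algorithm 3: Selection from coarse to fine**
> 1. Sample $\mathcal Q$ as in Section 5.2.
> 2. Let $t=\max\{L,\ \mathrm{OPT}+6L+\operatorname{Lap}(3/\epsilon)\}$ and $\theta=(t/L)^{1/p}$.
> 3. Let $J=\lceil\log_2n\rceil$ and $\mathcal S_{J+1}=\mathcal S$.
> 4. For $j=J,J-1,\dots,0$:
>    - Let $h_j=\min\{n,2^j\theta t\}$ and $F_j(\mathcal C)=\sum_v\min\{y_v(\mathcal C),h_j\}^p$.
>    - Partition $\mathcal S_{j+1}$ by $j$-signature. The loss of a class is the minimum of $F_j$ on it.
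>    - Select a class $\mathcal S_j$ by the exponential mechanism, with sensitivity $2ph_j^{p-1}$ and parameter $\epsilon_j=2^{-j/2}\epsilon/12$.
> 5. Output the only clustering $\mathcal A$ in $\mathcal S_0$.

**Theorem 21.** *Algorithm 3 is $\epsilon$-DP. With $u=\min\{(\mathrm{OPT}/L)^{1/p},\,n/\mathrm{OPT}\}$, it satisfies*
$$\mathbb E\operatorname{cost}(\mathcal A)\le\mathrm{OPT}+O(L+Lu^{p-1}).$$

*Proof.* Flipping a sign changes two entries of $y(\mathcal C)$ by one. So $\mathrm{OPT}$ has sensitivity at most 1, and the minimum of $F_j$ on a fixed class has sensitivity at most $2ph_j^{p-1}$. Since $\sum_j\epsilon_j\le\epsilon/3$, privacy follows by composition.

With high probability, the labeling is stable and $\mathrm{OPT}\le t\le\mathrm{OPT}+12L$. Fix such $\mathcal Q$ and $t$. By Lemma 19, $\mathcal S$ contains an optimal clustering. By (1), every member of $\mathcal S$ then has cost $O(t)$. If $\mathrm{OPT}<t/2$, then $t\le24L$ and we are done. Assume from now on that $t/2\le\mathrm{OPT}\le t$.

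*Selection error.* Let $\mu_j=\min_{\mathcal S_j}F_j$ and $e_j=\mu_j-\min_{\mathcal S_{j+1}}F_j$. Proposition 8, Lemma 20 and the inequality $h_j\le2^jh_0$ give
$$\mathbb Ee_j=O\Big(\frac{h_j^{p-1}}{\epsilon_j}\,2^{-jp}n\ln n\Big)=O\big(2^{-j/2}nLh_0^{p-1}\big).\tag{8}$$

*Truncation error.* Let $g_j=F_j(\mathcal A)-\mu_j$, so that $g_0=0$. Since $h_J=n$, the objective $F_J$ is not truncated, and
$$n\big(\operatorname{cost}(\mathcal A)^p-\mathrm{OPT}^p\big)=g_J+e_J.\tag{9}$$
For $j\ge1$, let $\mathcal C$ minimize $F_j$ on $\mathcal S_j$, and let $\varphi_j(y)=\min\{y,h_j\}^p-\min\{y,h_{j-1}\}^p$. As $F_{j-1}(\mathcal C)\ge\mu_{j-1}-e_{j-1}$, we have
$$g_j\le g_{j-1}+e_{j-1}+\sum_v\big(\varphi_j(y_v(\mathcal A))-\varphi_j(y_v(\mathcal C))\big).\tag{10}$$

The function $\varphi_j$ is nonnegative and vanishes on $[0,h_{j-1}]$. So the term of $v$ can be positive only if $y_v(\mathcal A)>h_{j-1}$. In that case $h_{j-1}<n$, which means $h_{j-1}=2^{j-1}\theta t$. Both $\mathcal A$ and $\mathcal C$ lie in $\mathcal S_j$, and $\varphi_j$ is $ph_j^{p-1}$-Lipschitz. By Lemma 20 and (1), the term is at most
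$$ph_j^{p-1}\cdot2^{j+1}t=O(h_{j-1}^p/\theta).$$

For a fixed $v$, these bounds form a geometric series over the indices $j$ with $h_{j-1}<y_v(\mathcal A)$. Its sum is $O(y_v(\mathcal A)^p/\theta)$. If $h_0=n$, there are no such indices. Otherwise $h_0=\theta t$, and since $t=L\theta^p$, the total over all $v$ is $O(nt^p/\theta)=O(nLh_0^{p-1})$.

*Conclusion.* Adding (10) over $j$ and using (8) and (9), we get
$$\mathbb E[\operatorname{cost}(\mathcal A)^p-\mathrm{OPT}^p]=O(Lh_0^{p-1}).$$
Since $\operatorname{cost}(\mathcal A)\ge\mathrm{OPT}$, we have $\operatorname{cost}(\mathcal A)-\mathrm{OPT}\le(\operatorname{cost}(\mathcal A)^p-\mathrm{OPT}^p)/\mathrm{OPT}^{p-1}$. The theorem follows because $h_0/\mathrm{OPT}=O(u)$. ∎

*Proof of Theorem 2.* Let $K\ge1$ be the constant hidden in Theorem 21. If $u\ge K/\gamma$, then $KLu^{p-1}\le K\,\mathrm{OPT}/u\le\gamma\,\mathrm{OPT}$, and the remaining error is $O(L)$. Otherwise $u<K/\gamma$. We always have $u^{p+1}\le n/L\le\epsilon n$, so in this case $u\le K\rho(\gamma)$ and the error is $O(L\rho(\gamma)^{p-1})$. ∎

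## References

- D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.
- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- N. Bansal, A. Blum and S. Chawla. Correlation clustering. *Machine Learning*, 2004.
- M. Bun, M. Eliáš and J. Kulkarni. Differentially private correlation clustering. *ICML*, 2021. arXiv:2102.08885.
- N. Cao, S. Roche and H.-H. Su. Min-max correlation clustering via neighborhood similarity. arXiv:2502.12519, 2025.
- M. Charikar, N. Gupta and R. Schwartz. Local guarantees in graph cuts and clustering. *IPCO*, 2017.
- V. Cohen-Addad, C. Fan, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis and J. Tarnawski. Near-optimal correlation clustering with privacy. *NeurIPS*, 2022. arXiv:2203.01440.
- S. Davies, B. Moseley and H. Newman. Simultaneously approximating all $\ell_p$-norms in correlation clustering. *ICALP*, 2024. arXiv:2308.01534.
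- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- M. Eliáš, G. Kamath, J. Kulkarni, G. Z. Li, J. Liu, S. Mahabadi, P. Peng, J. Tarnawski, H. Xu and Z. Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.
- V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.
- A. Gupta, A. Roth and J. Ullman. Iterative constructions and private data release. *TCC*, 2012.
- S. Kalhan, K. Makarychev and T. Zhou. Improved algorithms for correlation clustering with local objectives. arXiv:1902.10829, 2019.
- K. Kenthapadi, A. Korolova, I. Mironov and N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *J. Privacy and Confidentiality*, 2013.
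- D. Liu. Better private algorithms for correlation clustering. *COLT*, 2022. arXiv:2202.10747.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- G. J. Puleo and O. Milenkovic. Correlation clustering and biclustering with locally bounded errors. *ICML*, 2016. arXiv:1506.08189.
- *The Hardness of Private Release via Witness Recovery.* arXiv:2612.44335.
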